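# HOW MUCH COVERAGE DOES LENGTH GENERALIZATION NEED? THRESHOLDS FOR GRADIENT FLOW IN RECURRENT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear RNN trained on modular addition generalizes to every length if its training sequences start from states that span the hidden space. With modulus $d$ and $k$ decoder-invisible dimensions, this takes $k$ random source directions. We ask how many directions gradient flow from small initialization actually needs. At training horizon $L=2$ we compute the limiting probability of exact length generalization at every size, and find a sharp threshold at $2k/(d+2)$ directions. For each $L\ge3$ and large $d$, we show that $ck/d^{L-1}$ directions suffice when $c>L$ and do not suffice when $c<L$. Each additional training step thus saves a factor of order $d$, although zero loss alone guarantees nothing in this regime. The threshold is also $L$ times the dimension count. For $1<c<L$, the training rollouts span the hidden space at initialization, and training destroys this coverage. Both effects come from a competition between removing a recurrent error and hiding it, which is decided by an approximate conservation law.

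## 1 INTRODUCTION

A recurrent model is corrected only on the hidden states that it visits during training. An error on other states can survive and appear on longer inputs. Buitrago & Gu (2025) give evidence that this causes length-generalization failures in practice, and reduce them by varying the initial state.

Anonymous (2026) turn this remedy into a theorem for a linear RNN on modular addition. They perturb the initial state along $n$ Gaussian directions in the $k$-dimensional decoder-invisible subspace. If $n\ge k$, every zero-loss solution is correct at all lengths, and gradient flow from small initialization finds one. Their identifiability argument uses only the first step of each training sequence. Later steps visit further states, so fewer sources might suffice. Those states, however, are produced by the weights being trained, and the optimizer can lower the loss by steering them away from an error.

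Earlier theory does not decide between these outcomes. Emami et al. (2021) show that wide linear RNNs in the kernel regime favor short memory. Cohen-Karlik et al. (2022; 2023) prove exact extrapolation from balanced initializations, a condition that independent Gaussian weights almost surely violate. Recent work examines the effects of learning rate (Kamber & Parhi, 2026) and accumulated error (Chung et al., 2026). Closest in spirit, Razin et al. (2024) relate extrapolation to unseen initial states in linear control to exploration from the seen ones. They obtain perfect extrapolation in a constructed setting and partial extrapolation for random systems. We know of no earlier threshold for exact length generalization under partial coverage.

**Our contributions.** We keep the model, loss and initialization of Anonymous (2026), and take $n<k$.

1. **An exact law at horizon two.** The outcome is decided by the sign of a difference of two Wishart matrices. The threshold is $n=2k/(d+2)$, and exceeding it suffices at every longer horizon.
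2. **The threshold at longer horizons.** For large $d$ it is $n=Lk/d^{L-1}$. The factor $d^{L-1}$ counts the states reached from one source. The factor $L$ is the coverage lost to training.

## 2 SETUP

### 2.1 Task, Model and Training

Let $P_ae_x=e_{x+a}$ for $x,a\in\mathbb Z_d$, with $d\ge2$. The hidden dimension is $h=d+k$. The encoder $E=(I_d,0)^\top$ and decoder $O=E^\top$ are frozen, and the matrices $R_a\in\mathbb R^{h\times h}$ are trained. For a word $w=a_1\cdots a_i$, write $R_w=R_{a_1}\cdots R_{a_i}$, and similarly for other families of matrices. The model *length-generalizes* if $OR_wE=P_w$ for every $w$.

Draw $g_1,\dots,g_n\sim\mathcal N(0,I_k)$ independently and fix $\rho>0$. The sources are the states $(e_x,0)$ and $(e_x,\pm\rho g_j)$. They span a space $S$ of dimension $s=d+n$, with inclusion $\iota:S\to\mathbb R^h$. We call its first $d$ coordinates *visible* and the others *covered*. The second-moment matrix of the sources is $\Sigma=\operatorname{diag}(I_d/d,\Sigma_{\rm cov})$, where $\Sigma_{\rm cov}$ has the spectrum of $\frac{2\rho^2}{1+2n}(\langle g_i,g_j\rangle)_{ij}$.

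Supervising every step up to horizon $L$ gives the loss

$$\ell(R)=\frac1{2L}\sum_{1\le|w|\le L}d^{-|w|}\,|r_w\Sigma^{1/2}|^2,\qquad r_w=(OR_w-P_wO)\iota .$$

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. Training is the flow $\dot R=-\nabla\ell$ from $R(0)=\varepsilon\Xi$, where $\Xi$ has independent $\mathcal N(0,1/h)$ entries.

We let $\varepsilon\to0$ first and $k\to\infty$ second. Training *succeeds* if

$$\lim_{k\to\infty}\liminf_{\varepsilon\to0}\Pr(\text{the flow converges to a zero-loss, length-generalizing limit})=1.$$

It *fails* if the same holds for convergence to a zero-loss limit that does not length-generalize.

### 2.2 The Uncovered Subspace

Let $U=S^\perp$, of dimension $m=k-n\ge1$. Relative to $S\oplus U$, write $OR_a-P_aO=(X_a,B_a)$, and write the $U$-rows of $R_a$ as $N_a=(C_a,D_a)$. Thus $C_a$ writes into the uncovered space, $D_a$ acts within it, and $B_a$ leaks from it into the output.

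Stack the $X_a$ into $X$ and the $B_a$ into $B\in\mathbb R^{d^2\times m}$. Using brackets for horizontal concatenation, define

$$V_0=\iota,\qquad V_j=[N_aV_{j-1}]_{a\in\mathbb Z_d}.$$

For $j\ge1$, the matrix $V_j$ has $d^js$ columns, all in $U$. The rollouts of length at most $j$ span the same space as $V_0,\dots,V_j$. A column of $V_j$ is *visible* if its source coordinate is.

## 3 WHAT ZERO LOSS GUARANTEES

Define the *kernels* $K_a=X_a$ and $K_{aub}=B_aD_uC_b$. Those of length $j$ form the matrices $K_1=X$ and $K_j=BV_{j-1}$ for $j\ge2$. Splitting each path at its last visit to $S$ gives

$$r_{aw}=P_ar_w+\sum_{aw=uv,\ u\ne\emptyset}K_u\,\iota^\top R_v\iota .\tag{1}$$

So $r_w$ equals $K_w$ plus terms linear in shorter kernels. In particular, $\ell=0$ exactly when $K_1,\dots,K_L$ vanish, and then $r_w=K_w$ for $|w|=L+1$.

**Proposition 3.1 (Identifiability).** *Every zero-loss solution length-generalizes if and only if $n\ge k-L+1$.*

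The proof, in Appendix A.1, is the classical reachability argument for linear systems. It shows that an extra training step is worth one source direction in the worst case. The much larger savings below are therefore due to the optimizer.

For comparison, $V_1,\dots,V_{L-1}$ can span $U$ only if $s(d+\dots+d^{L-1})\ge m$. When they do span $U$, zero loss forces $B=0$. This count suggests a threshold of $k/(d+1)$ at $L=2$, and about $k/d^{L-1}$ for large $d$. It ignores the fact that the $V_j$ move during training.

## 4 AN EXACT LAW AT HORIZON TWO

Consider the *imbalance* $M=B^\top B-V_1V_1^\top$. Such matrices are conserved in two-layer linear networks (Arora et al., 2018; Du et al., 2018) and control their convergence rates (Min et al., 2021). Let $M_0$ be the imbalance of $\Xi$.

**Theorem 4.1 (Two-step criterion).**

1. *Let $L\ge2$. For almost every $\Xi$ with $M_0\prec0$ and all sufficiently small $\varepsilon$, the flow converges to a point with $OR_a=P_aO$ for every $a$.*
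2. *Let $L=2$. With probability tending to one as $\varepsilon\to0$, the flow converges to zero loss, and its limit length-generalizes if and only if $M_0$ is positive or negative definite.*

The positive definite case requires $m\le d^2$, so it plays no role at large width. Let $\mathcal W(\nu)$ denote a standard $d^2\times d^2$ Wishart matrix with $\nu$ degrees of freedom.

**Corollary 4.2 (Threshold and critical window).** *Let $L=2$ and $m>d^2$. As $\varepsilon\to0$, the probability of length generalization tends to zero if $ds<m$. Otherwise it tends to*

$$\Pr\big(\mathcal W(ds-m+d^2)\succ\mathcal W'(m)\big),\tag{2}$$

*where the two matrices are independent. Now fix $d$ and let $k\to\infty$ with $n/k\to\alpha<1$.*

1. *If $\alpha>2/(d+2)$, training succeeds for every $L\ge2$.*
2. *If $\alpha<2/(d+2)$, training fails for $L=2$.*
3. *If $((d+2)n-2k)/\sqrt{dn}\to z$, then (2) tends to $\Pr(\lambda_{\max}(\mathcal G)<z)$. Here $\mathcal G$ is a $d^2\times d^2$ GOE matrix with off-diagonal variance one.*

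Both results are proved in Appendix B.

## 5 LONGER TRAINING HORIZONS

### 5.1 The Coverage Threshold

Leakage that survives the two-step constraints is next tested by three-step rollouts, and so on. Our main result identifies when this process removes it (proof in Appendix C).

**Theorem 5.1 (Coverage threshold).** *Fix an integer $J\ge3$ and a constant $c>0$ with $c\ne J$. There is $d_0(J,c)$ such that the following holds for each $d\ge d_0$ and $\rho>0$, as $k\to\infty$ with $n/k\to c/d^{J-1}$.*

1. *If $c>J$, training succeeds at every horizon $L\ge J$, with $OR_a=P_aO$ at the limit.*
2. *If $c<J$, training fails at horizon $L=J$.*

Take $L=J$, $1<c<L$ and $d$ large. The argument for (R2) in Appendix C shows that $V_{L-1}$ initially maps onto $U$ with bounded condition number. At the limit, a nonzero $B$ annihilates all of $V_1,\dots,V_{L-1}$. The rollouts therefore begin with full, well-conditioned coverage and lose it through training.

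### 5.2 The Origin of the Factor $L$

The product $BV_{L-1}$ has $L$ trainable factors. Changing the first reduces the leakage. Changing any of the other $L-1$ moves the visited states into its kernel. For large $d$ we show that these $L-1$ factors have the same leading effect on $V_{L-1}$, even though they share weights. For each row $b$ of $B$, treated separately, the matrix

$$(L-1)\,b^\top b-V_{L-1}V_{L-1}^\top$$

is then approximately conserved. By the Marchenko–Pastur law, it is negative definite when $c>1$ and $(L-1)/(c-1)<1$, that is, when $c>L$. At large width the rows evolve independently.

### 5.3 The Delay

Fewer sources come at a cost in time. The timescale of Anonymous (2026) is inversely proportional to the least eigenvalue of the source covariance on the invisible subspace, which is zero when $n<k$. Here the initialization sets the timescale.

**Proposition 5.2 (Delayed removal of leakage).** *Assume the setting of Theorem 4.1(1), with $J=2$, or work on the high-probability event of Theorem 5.1(1). The loss is $O(\varepsilon^4)$ after time $O(\log(1/\varepsilon))$. For every $\tau>0$,*

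$$\varepsilon^{-1}\big|B(\tau\varepsilon^{-2(J-1)})\big|\longrightarrow\psi(\tau)>0\qquad(\varepsilon\to0),$$

*and $\psi(\tau)$ decays exponentially as $\tau\to\infty$.*

The proof is in Appendix C.5.

## 6 CONCLUSION

Gradient flow can learn the exact recurrence from sources that span a small fraction of the hidden space. The required fraction is $2/(d+2)$ at horizon two and asymptotically $L/d^{L-1}$ for large modulus. Counting visited states underestimates it, because training changes which states are visited.

For $L\ge3$ we have not determined the threshold at small $d$, or proved that the success probability is monotone in $n$. We also do not quantify how small $\varepsilon$ must be as the width grows.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments.

## A REDUCTION OF TRAINING TO STAGES

Rescaling $\varepsilon$, we assume from now on that $\Xi$ has variance $1/m$. In Appendices A and B, the pool and $\Xi$ are fixed, and implied constants may depend on everything except $\varepsilon$ and time.

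### A.1 Proof of Proposition 3.1

The spans of $V_1,\dots,V_j$ grow strictly until they stabilize, so they stabilize by $j=m$. If $m\le L-1$, zero loss therefore makes every kernel vanish, and (1) gives $r_w=0$ for all $w$.

If $m\ge L$, take orthonormal $u_1,\dots,u_L\in U$. Set $X=0$, $C_a=u_1e_0^\top$, $D_a=\sum_{i<L}u_{i+1}u_i^\top$ and $B_a=e_0u_L^\top$. Then $K_1,\dots,K_L$ vanish, while $K_{L+1}$ has a nonzero visible column. □

### A.2 Stage Flows

Let $R^*_a=\operatorname{diag}(P_a,0)$ and $K=(K_1,\dots,K_L)$. By (1), $\ell=\frac12\langle K,Q(R)K\rangle$, where $Q$ is polynomial and positive definite. Near $R^*$ we have $\ell\asymp|K|^2$ and

$$\partial\ell[v]=\langle QK,\partial K[v]\rangle+O(|K|^2|v|).\tag{3}$$

Put $\theta=(R-R^*)/\varepsilon$, and use the same letters for its blocks. Then $K_j(R)=\varepsilon^j\kappa_j(\theta)$, where $\kappa_1=X$ and $\kappa_j=BV_{j-1}$. Define the positive definite form $Q_j$ by minimizing $\langle K,Q(R^*)K\rangle$ over $K_{<j}$, with $K_j$ fixed and $K_{>j}=0$.

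The *stage-$j$ flow* is the gradient flow of $\frac12\langle\kappa_j,Q_j\kappa_j\rangle$ on $\{\kappa_{<j}=0\}$. Its vector field is

$$-\operatorname{Proj}_{\ker\partial\kappa_{<j}}\big(\partial\kappa_j^\top Q_j\kappa_j\big).\tag{4}$$

This formula is smooth wherever $\kappa_{<j}$ is a submersion, including off the constraint set.

A zero of $\kappa_{\le j}$ is *$j$-regular* if every nearby $\theta$ admits a vector $v$ with

$$\partial\kappa_{\le j}[v]=\kappa_{\le j},\qquad |v|\lesssim|\kappa_{\le j}|.\tag{5}$$

This holds if $\kappa_{\le j}$ is a submersion. It also holds if $V_{j-1}$ maps onto $U$: take $v=(X,B)$, with all other blocks zero.

On the constraint set, the vector in (5) is tangent, so (4) has norm $\gtrsim|\kappa_j|$. While (5) holds, $\kappa_j$ therefore decays exponentially and the path length is $O(|\kappa_j|)$. We call this the *trapping bound*.

Finally, training *reaches $\theta$ at stage $j$* if there are times $t_\varepsilon=o(\varepsilon^{-2(j-1)})$ with $\theta_\varepsilon(t_\varepsilon)\to\theta$ and $\ell(t_\varepsilon)=O(\varepsilon^{2j})$.

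**Lemma A.1 (Initial fitting).** *Training reaches a point at stage 2 in time $O(\log(1/\varepsilon))$. This point has the same $D$ and $M$ as $\Xi$. Its pair $(B,V_1)$ is an invertible linear function of that of $\Xi$, equivariant under orthogonal transformations of $U$.*

*Proof.* Anonymous (2026, Appendix A.4) compute the trajectory from zero. It is $\bar R(t)=\chi(t)R^*$, where $\dot\chi=(Ld^2)^{-1}\sum_{i\le L}i\chi^{i-1}(1-\chi^i)$. Hence $\bar R\to R^*$ exponentially.

Let $Z=R-\bar R$. On bounded time intervals, $Z/\varepsilon$ converges to the solution of the linearized flow. Write $\ell=\frac12|r|^2$. Expanding $r$ at both $R$ and $\bar R$ gives

$$\langle\nabla\ell(R)-\nabla\ell(\bar R),Z\rangle=|r-\bar r|^2+O\big((|r|+|\bar r|)|Z|^2\big).$$

Thus $\frac{d}{dt}|Z|\lesssim(|r|+|\bar r|)|Z|$.

We have $|K_{>1}|\lesssim|Z|^2$. Near $R^*$, applying (3) with $v=X$ gives $|\nabla\ell|^2\gtrsim\ell$ whenever $\ell$ exceeds a large multiple of $|Z|^4$. So, while $|Z|\le\varepsilon^{3/4}$, we have $|r|\lesssim e^{-\lambda t}+\sup|Z|^2$ for some $\lambda>0$. Gronwall's inequality closes this bootstrap up to $t_\varepsilon=2\lambda^{-1}\log(1/\varepsilon)$. It gives $|Z|\lesssim\varepsilon$ on this interval, and $\ell(t_\varepsilon)\lesssim\varepsilon^4$. In particular, $X(t_\varepsilon)/\varepsilon\to0$.

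An output monomial that contains an entry outside $X$ contains a second entry outside the visible $d\times d$ block. Entries outside $X$ therefore move at speed $O(\varepsilon|r|)$. After division by $\varepsilon$, they move by $O(e^{-\lambda T})+o(1)$ on $[T,t_\varepsilon]$. Their limits are thus given by the linearized flow at time infinity.

The only quadratic terms of $\ell$ at $\bar R(t)$ that involve $U$ have the form $\langle\Gamma(t),BV_1\rangle$, with $\Gamma$ decaying exponentially. Indeed, a path through $U$ must enter and leave it, and leaving through a covered coordinate costs a third factor. The linearized flow is therefore

$$\dot B=-\Gamma V_1^\top,\qquad\dot V_1=-B^\top\Gamma,\qquad\dot D=0.\tag{6}$$

It conserves $M$ and has the other stated properties. □

**Lemma A.2 (One stage).** *Let $2\le j\le L$. Suppose training reaches a point at stage $j$, and the stage-$j$ flow $\theta(\tau)$ from that point converges to a $j$-regular point $\theta^\dagger$. Then $\theta_\varepsilon(t_\varepsilon+\tau\varepsilon^{-2(j-1)})\to\theta(\tau)$ locally uniformly. Moreover:*

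1. *If $j<L$, training reaches $\theta^\dagger$ at stage $j+1$.*
2. *Suppose $j=L$, or $V_{j-1}(\theta^\dagger)$ maps onto $U$. For small $\varepsilon$, training converges to a zero-loss point, and $\theta_\varepsilon(\infty)\to\theta^\dagger$. Near that point, $|\nabla\ell|^2\gtrsim\varepsilon^{2j-2}\ell$.*

*Proof.* In the time variable $\tau$, the path $\theta_\varepsilon$ is the gradient flow of $\ell/\varepsilon^{2j}$, whose initial value is bounded. So $\theta_\varepsilon'$ is bounded in $L^2$. Along a subsequence, $\theta_\varepsilon$ converges locally uniformly and its derivative converges weakly. The limit lies in $\{\kappa_{<j}=0\}$.

Put $y=K/\varepsilon^j$ and $\mu=Q(R)y$, both of which are bounded. By (3),

$$\theta_\varepsilon'=-\sum_{i<j}\varepsilon^{i-j}\,\partial\kappa_i^\top\mu_i-\partial\kappa_j^\top\mu_j+O(\varepsilon).$$

Take a compact interval on which $\kappa_{<j}$ is a submersion along the limit. There the multipliers $\varepsilon^{i-j}\mu_i$, $i<j$, are bounded in $L^2$, so $\mu_{<j}\to0$. Also $y_j=\kappa_j$ and $y_{>j}\to0$. Hence $y_{<j}$ converges in $L^2$ to the minimizer defining $Q_j$, and $\mu_j\to Q_j\kappa_j$.

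The limiting velocity is tangent to the constraint set and differs from $-\partial\kappa_j^\top Q_j\kappa_j$ by a normal vector. It therefore equals (4). Uniqueness and continuation identify the limit with $\theta(\tau)$ for all $\tau$. We also obtain that $\ell/\varepsilon^{2j}$ converges to the stage loss in $L^1_{\rm loc}$, and hence at each $\tau>0$ by monotonicity.

Now let $\theta$ be near $\theta^\dagger$, with $\ell\le\varepsilon^{2j}$, and take $v$ from (5). Then $|\varepsilon v|\lesssim\varepsilon^{1-j}|K|$. Moreover, $\partial K_i[\varepsilon v]$ equals $K_i$ for $i\le j$ and is $O(\varepsilon|K|)$ for $i>j$. Provided $|K_{>j}|/|K|$ is below a small constant, (3) gives $\partial\ell[\varepsilon v]\ge\ell$. Hence

$$|\nabla_R\ell|\gtrsim\varepsilon^{j-1}\sqrt\ell .$$

While this holds, $\ell$ decays at rate $\gtrsim\varepsilon^{2j-2}$, and the remaining length in $\theta$ is $O(\sqrt\ell/\varepsilon^j)$. Starting at a large $\tau$ makes this length arbitrarily small.

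The proviso holds until $\ell=O(\varepsilon^{2j+2})$, which takes time $O(\varepsilon^{2-2j}\log(1/\varepsilon))$. Letting the starting value of $\tau$ grow slowly as $\varepsilon\to0$ proves part 1. In part 2 the proviso always holds. It is empty when $j=L$, and in the surjective case $|K_{>j}|\lesssim\varepsilon^{j+1}|B|\lesssim\varepsilon|K_j|$. □

### A.3 Exceptional Limits Have Probability Zero

**Lemma A.3.** *Call a zero-loss point* ordinary *if it has a neighborhood in which $|\nabla\ell|^2\gtrsim\ell$, the zero set is a smooth manifold, and non-generalizing points are dense in that manifold. The initializations that converge to an ordinary length-generalizing point form a Lebesgue-null set.*

*Proof.* The generalizing points form an algebraic set. Near an ordinary point this set is nowhere dense in the zero manifold, so it is null in that manifold.

Nearby trajectories converge exponentially and uniformly. The Hessian along each is $H_\infty+O(e^{-\lambda t})$, where $H_\infty\succeq0$ has its nonzero eigenvalues bounded below. The Jacobians of the time-$t$ maps therefore converge uniformly, so the limit map is $C^1$ (compare Falconer, 1983). It fixes the zero manifold and is thus a submersion onto it nearby.

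Preimages of null sets under submersions are null. A countable cover by such neighborhoods, pulled back by the integer-time flow maps, finishes the proof. □

## B PROOFS FOR HORIZON TWO

**Lemma B.1.** *Almost surely, the stage-2 flow converges to a 2-regular point at which $B^\top B$ and $V_1V_1^\top$ are the positive and negative parts of $M_0$. The blocks $D_a$ do not move.*

*Proof.* The flow is (6) with $\Gamma=Q_2\kappa_2$, so it conserves $M$. Both $|B|^2$ and $|V_1|^2$ have derivative $-2\langle\kappa_2,Q_2\kappa_2\rangle$. Thus the flow is bounded and $\kappa_2\to0$. At an accumulation point, $B^\top B$ and $V_1V_1^\top$ have orthogonal ranges, so they are the two parts of $M_0$.

Almost surely, $M_0$ has the largest possible rank, $\min(m,d^2+ds)$. Near the accumulation point, the nonzero eigenvalues of $M$ are then bounded away from zero, and $B$ vanishes on $\ker M$. Let $\Pi_\pm$ be the positive and negative spectral projections of $M$. The vector $v$ with components $(X,B\Pi_-,\Pi_+V_1)$ satisfies the equation in (5).

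To bound $v$, use the identities

$$BM=BB^\top B-\kappa_2V_1^\top,\qquad MV_1=B^\top\kappa_2-V_1V_1^\top V_1.$$

Pairing the first with $B\Pi_-$ and the second with $\Pi_+V_1$ gives $|B\Pi_-|+|\Pi_+V_1|\lesssim|\kappa_2|$. So the point is 2-regular, and the trapping bound gives convergence. □

*Proof of Theorem 4.1.* Apply Lemmas A.1, B.1 and A.2. If $M_0\prec0$, then $V_1$ maps onto $U$ at the limit, so zero loss gives $X=0$ and $B=0$. If $L=2$ and $M_0\succ0$, then $B$ is injective at the limit. Hence $V_1=0$ and all kernels vanish.

Otherwise $M_0$ almost surely has eigenvalues of both signs. For $L=2$, the limit then has $B\ne0$ and $V_1\ne0$. On the nearby zero set their ranks are given by the inertia of $M$, which is constant, so this set is a manifold. A small change $C_a\mapsto C_a(I+T)$ makes some visible column $z$ of $V_1$ nonzero. A small change of $D_a$ then makes $BD_az\ne0$. Both changes preserve zero loss, so the limit is ordinary. By Lemma A.3, it almost surely does not generalize. □

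*Proof of Corollary 4.2.* Since $m>d^2$, only negative definiteness is possible. It holds exactly when $ds\ge m$ and $B(V_1V_1^\top)^{-1}B^\top\prec I$.

Normalize the entries to unit variance. By Muirhead (1982, Theorem 3.2.11), conditionally on $B$, the inverse of this last matrix is Wishart with $ds-m+d^2$ degrees of freedom and scale $(BB^\top)^{-1}$. Conjugating by $(BB^\top)^{1/2}$ gives (2).

The two degrees of freedom in (2) have difference $(d+2)n-2k+2d^2$ and sum $dn+2d^2$. The law of large numbers and the central limit theorem give the remaining claims. □

## C PROOFS FOR LONGER HORIZONS

Put $q=J-1$, $\delta=d^{-1/2}$ and $\mathbf V=[V_0,\dots,V_{q-1}]$. Until Section C.4, implied constants depend only on $J$ and $c$, unless another dependence is shown. The modulus $d$ is large and fixed, and probabilistic statements refer to $k\to\infty$. Note that $d^js/m\to c\,d^{j-q}(1+O(d^{-2}))$.

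For a row vector $e$ on $U$, let $H_i(e)$ be the matrix with rows $eD_u$, $|u|=i$. A row vector $\Lambda$ indexed by the columns of $V_q$ splits into $d^i$ blocks according to the first $i$ letters. Let $\Lambda^{(i)}$ be the matrix with these blocks as rows.

### C.1 Regularity

**Lemma C.1.** *If $\mathbf V$ is injective, then $\kappa_{\le q}$ is a submersion. If also $B$ has full row rank, then $\kappa_{\le q+1}$ is a submersion.*

*Proof.* For the first claim, vary $X$ and $B$. For the second, vary $X$ and take $\dot N_a=B^+T_a$, where $B^+$ is the pseudoinverse. The matrices $y_j=[T_aV_{j-1}]_a$, $1\le j\le q$, can be prescribed freely. The derivative of $\kappa_{j+1}$ is

$$y_j+\sum_{1\le i<j}[BD_uB^+y_{j-i}]_{|u|=i}.$$

This system is unitriangular. □

### C.2 The Network After Stage Two

We use the following standard facts. Let $G$ have $m$ rows, $(\nu+o(1))m$ columns and independent $\mathcal N(0,1/m)$ entries. Its extreme nonzero singular values tend to $|1\pm\sqrt\nu|$. For $-\lambda$ below the limiting spectrum of $GG^\top$, the normalized trace of $(\lambda+GG^\top)^{-1}$ tends to the Marchenko–Pastur transform $\mathfrak m_\nu(\lambda)$. It satisfies

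$$1/\mathfrak m_\nu=\lambda+\nu/(1+\mathfrak m_\nu).\tag{7}$$

If $\beta\sim\mathcal N(0,I/m)$ is a row vector independent of a matrix $T$ of bounded operator norm, then $\beta T\beta^\top-\operatorname{tr}T/m\to0$ in probability.

Mark quantities at the end of stage 2 with a superscript $0$. Let $\Pi$ project onto the orthogonal complement of the range of $V_1^0$ in $U$.

**Lemma C.2.** *The $D_a^0$ are Gaussian and independent of $(B^0,V_1^0,\Sigma)$. With high probability, $(V_1^0)^\top V_1^0=I+O(\delta)$ in operator norm. We can realize the rows of $B^0$ as $\zeta\beta_i\Pi+o(1)$. Here $\zeta=1+O(\delta)$ is deterministic, and the $\beta_i\sim\mathcal N(0,I/m)$ are independent of each other and of $(N^0,\Sigma)$.*

*Proof.* Independence follows from Lemmas A.1 and B.1. At initialization, $[B^\top,V_1]$ is Gaussian with $O(m/d)$ columns. So $M_0$ has $d^2$ eigenvalues $1+O(\delta)$ and $ds$ eigenvalues $-1+O(\delta)$. This gives the claim about $V_1^0$.

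The number of eigenvalues of $M_0$ above $\lambda>0$ equals the number of eigenvalues above one of the initial matrix $B(\lambda+V_1V_1^\top)^{-1}B^\top$. This matrix tends to $\mathfrak m_\nu(\lambda)I$, where $\nu=\lim ds/m$. By (7), $B^0(B^0)^\top\to(1-\nu/2)I$.

Condition on $V_1^0$, $\Sigma$ and $B^0(B^0)^\top$. By equivariance, the polar factor of $B^0$ is a uniform orthonormal frame in the range of $\Pi$. Realize it as the polar factor of the matrix with rows $\beta_i\Pi$. The claim follows with $\zeta^2=(1-\nu/2)/(1-\nu)$. □

Let $W=V_q^0(V_q^0)^\top$, and let $\beta$ be any one of the $\beta_i$.

**Lemma C.3.** *There is $\gamma=\gamma(J,c)\in(0,1)$ such that the following hold with high probability.*

- **(R1)** *$\|\sum_{|u|=i}x_uD_u^0\|\lesssim|x|$ for all $x$ and all $i\le q$.*
- **(R2)** *In operator norm, $(\mathbf V^0)^\top\mathbf V^0=I+O(\delta)$ and $V_q^0=G+O(\delta)$. Here $G$ has independent $\mathcal N(0,1/m)$ entries and is independent of $\beta$.*
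- **(R3)** *Let $v=\beta f(W)$, where $f$ is any 1-Lipschitz function bounded by one. For $i<q$ and all unit vectors $e$,*

$$|v\mathbf V^0|\lesssim\delta,\qquad\|(vV_q^0)^{(i)}\|\lesssim d^{-i/2},\qquad|H_i^0(e)H_i^0(v)^\top-\langle e,v\rangle I|\lesssim d^{(i-1)/2}.$$

- **(R4)** *If $c>J$, then $W-q\beta^\top\beta\succeq\gamma I$. If $c<J$, then $\lambda_{\max}(q\beta^\top\beta-W)\ge\gamma$.*

*Proof.* We drop the superscripts.

(R1) Norms and normalized traces of polynomials in the $D_a$ and their transposes converge to those of a free circular family (Schultz, 2005). On Fock space, each circular element is a creation operator plus an annihilation operator, and the $2d$ underlying vectors are orthonormal. An annihilation factor to the left of a creation factor gives zero. The sum in (R1) thus splits into $i+1$ terms, each of norm at most $|x|$. This is the circular form of Haagerup's (1979) inequality. A finite net makes the convergence uniform in $x$.

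(R2) Suppose $[V_1,\dots,V_j]$ is within $O(\delta)$ of an isometry, with $j<q$. Block Gram–Schmidt with polar normalization gives mutually orthogonal isometries $\tilde V_i=V_i+O(\delta)$. Each $\tilde V_i$ depends on $D$ only through its action on the earlier ones. Hence the matrices $G_{i+1}=[D_a\tilde V_i]_a$ are Gaussian, and independent of each other and of $V_1$. Now

$$V_{j+1}=\sum_{i\le j}G_{i+1}(I_d\otimes\tilde V_i^\top V_j)=G_{j+1}+O(\delta).$$

If $j+1<q$, then $G_{j+1}$ has $O(m/d)$ columns and is independent of $V_1,\dots,V_j$. It is nearly isometric and nearly orthogonal to them, with error $O(\delta)$. This continues the induction. The block $V_0$ is orthogonal to all the others.

(R3) Finite nets give $|vT|^2\le|T|^2/m+o(1)$, uniformly over $f$ and over the bounded finite-dimensional families of $T$ used below. For the first bound, take $T=[V_1,\dots,V_{q-1}]$. For the second, take $T=\sum_{|u|=i}x_uD_uV_{q-i}$ with $|x|=1$. By (R1) and (R2), $|T|^2/m\lesssim d^{-i}$.

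For the third bound, duality reduces the claim to

$$T=\sum_{|u|=|u'|=i}x_{uu'}\big(D_uD_{u'}^\top-\mathbf 1_{u=u'}I\big),\qquad|x|=1.$$

The limiting trace of $D_uD_{u'}^\top D_{w'}D_w^\top$ is a sum over $i+1$ noncrossing pairings, and centering removes one of them. This gives $|T|^2/m\to\sum_{l<i}|\operatorname{tr}_lx|^2$, where $\operatorname{tr}_l$ is the partial trace over the last $l$ letters. By Cauchy–Schwarz, the sum is at most $\sum_{l<i}d^l\lesssim d^{i-1}$.

(R4) If $\lambda+GG^\top\succ0$, then $q\beta^\top\beta-GG^\top$ has an eigenvalue above $\lambda$ exactly when $q\beta(\lambda+GG^\top)^{-1}\beta^\top>1$. By (7), $\mathfrak m_\nu(0+)$ equals $1/(\nu-1)$ for $\nu>1$ and is infinite otherwise. So for small $\gamma$, we have $q\mathfrak m_c(-2\gamma)<1$ when $c>q+1$, and $q\mathfrak m_c(2\gamma)>1$ when $c<q+1$. These inequalities persist for $\nu$ near $c$. Finally, $W=GG^\top+O(\delta)$. □

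The next estimates are deterministic consequences of (R1) and (R2).

**Lemma C.4.** *On a ball $|N-N^0|\le r$, the maps $N\mapsto V_j$, $j\le q$, and their first two derivatives are $O_r(1)$ from Frobenius to operator norm. For unit $e$ and $i<q$,*

$$\|H_i(e)\|\lesssim_r1,\qquad|H_i(e)-H_i^0(e)|\lesssim_r d^{(i-1)/2}.$$

*Proof.* Expand in $\Delta=N-N^0$. Multiply each monomial on the left by $e$, and stack the results over the letters read so far.

By (R1) and Cauchy–Schwarz, a run of unperturbed factors sends a matrix $T$ to a stack of operator norm $O(|T|)$. A factor $\Delta$ sends $T$ to a stack of Frobenius norm at most $\|T\||\Delta|$. Alternating these bounds controls $\|H_i(e)\|$. It also controls every multilinear term of $V_j$, whose final run is some $V^0_{j'}$ of bounded operator norm.

In each term of $H_i-H_i^0$, at most $i-1$ letters follow the last $\Delta$. They multiply the Frobenius norm by $O(d^{(i-1)/2})$. □

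### C.3 One Row

Let $\tilde\Sigma=\operatorname{diag}(I_d,\alpha\Sigma_{\rm cov}/\rho^2)$, where $\alpha=c/d^q$. With high probability, $\tilde\Sigma=I+O(\delta)$.

The *one-row system* has state $(b,N)$ and kernels $\kappa_{j+1}=bV_j$, $1\le j\le q$. Its stage-$j$ loss is $\frac12|\kappa_j\tilde\Sigma^{1/2}|^2$, where $\tilde\Sigma$ acts on the source index. It starts at $(\zeta\beta\Pi,N^0)$ and runs stages $3,\dots,J$ in turn.

**Lemma C.5.** *For large $d$, with high probability, each stage has bounded length and its kernel decays exponentially, uniformly in $k$. Throughout, $\sigma_{\min}(\mathbf V)\ge1/2$. At the end, $V_qV_q^\top\succeq\gamma I/2$ if $c>J$, and $q|b|^2\ge\gamma/2$ if $c<J$.*

*Proof.* **Early stages.** By (R2) and (R3), the initial row is $\beta+O(\delta)$ and $\kappa_{\le q}=O(\delta)$. By Lemmas C.1 and C.4, property (5) holds for $j\le q$ on a ball of fixed radius, with constants independent of $d$. The trapping bound shows inductively that stages $3,\dots,q$ have length $O(\delta)$. So stage $J$ starts within $O(\delta)$ of $(\beta,N^0)$.

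**A comparison flow.** Starting from $(\beta,V_q^0)$, solve

$$\dot b=-\Lambda Y^\top,\qquad\dot Y=-q\,b^\top\Lambda,\qquad\Lambda=bY.\tag{8}$$

This flow conserves $qb^\top b-YY^\top$ and decreases $|b|$, so $|b|$ and $\|Y\|$ are $O(1)$. By (R4), at all times

$$YY^\top\succeq\gamma I\ \text{ if }c>J,\qquad q|b|^2\ge\gamma\ \text{ if }c<J.\tag{9}$$

In the first case $b$ decays at rate $\gamma$. In the second, $\dot\Lambda=-\Lambda(Y^\top Y+q|b|^2I)$. Either way, $|\Lambda|\lesssim e^{-\gamma t}$.

Integrating the equation for $Y$ shows that $b_t=\beta f_t(W)$ and $\Lambda_t=\beta g_t(W)V_q^0$, where $f_0=1$ and

$$g_t=f_t-q\int_0^t\langle b_t,b_{t'}\rangle g_{t'}\,dt',\qquad\dot f_t(\lambda)=-\lambda g_t(\lambda)+q\int_0^t\langle\Lambda_t,\Lambda_{t'}\rangle f_{t'}(\lambda)\,dt'.$$

These are linear Volterra equations with bounded coefficients. Fix $T$. For $t\le T$, the functions $f_t$, $\dot f_t$, $g_t$ and their Lipschitz constants are $O_T(1)$ on $[0,\|W\|]$. Hence (R3) applies to $b$, $\dot b$ and $\Lambda$, with constants $O_T(1)$.

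Define $\hat N$ by $\hat N(0)=N^0$ and

$$\dot{\hat N}_a=-\sum_{i=0}^{q-1}H_i^0(b)^\top\Lambda_a^{(i)}(V^0_{q-1-i})^\top,\tag{10}$$

where $\Lambda^{(i)}=[\Lambda_a^{(i)}]_a$. Without the superscripts $0$, the right side would be the $N_a$-component of $-\partial\kappa_J^\top\Lambda$. Since $|\dot{\hat N}|\lesssim|\Lambda|$, the path stays in a ball whose radius is independent of $T$ and $d$. Hats will mark quantities evaluated at $\hat N$.

**The approximate conservation law.** We claim that on $[0,T]$, in operator norm,

$$\dot{\hat V}_j=O_T(\delta)\quad(j<q),\qquad\dot{\hat V}_q=-q\,b^\top\Lambda+O_T(\delta).\tag{11}$$

We use induction on $j$. For a unit row $e$, the product rule writes $e\dot{\hat V}_j$ as the sum over $0\le i<j$ of the matrices $[\hat H_i(e)\dot{\hat N}_a\hat V_{j-1-i}]_a$, each reshaped into a row. By induction and Lemma C.4, replacing the last factor by $V^0_{j-1-i}$ costs $O_T(\delta)$.

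Now insert (10). By (R2), every summand contributes $O(\delta)$ except the one with index $i'=i+q-j$. Up to $O_T(\delta)$ in Frobenius norm, the $i$th term is therefore

$$-\hat H_i(e)H^0_{i'}(b)^\top\Lambda^{(i')}.$$

If $j<q$, then $i'>i$, and this has Frobenius norm $O_T(d^{i/2}d^{-i'/2})=O_T(\delta)$.

If $j=q$, then $i'=i$. Lemma C.4 and (R3) show that $\hat H_i(e)H_i^0(b)^\top$ differs from $\langle e,b\rangle I$ by $O_T(d^{(i-1)/2})$ in Frobenius norm. Since $\|\Lambda^{(i)}\|=O_T(d^{-i/2})$, each of the $q$ terms equals $-\langle e,b\rangle\Lambda+O_T(\delta)$. This proves (11).

**Comparison with stage $J$.** By (11), $\hat{\mathbf V}=\mathbf V^0+O_T(\delta)$ and $\hat V_q=Y+O_T(\delta)$. So $\kappa_J=\Lambda+O_T(\delta)$ along $(b,\hat N)$. Replacing $H_i^0$ and $V^0$ in (10) by their hatted versions also costs $O_T(\delta)$, by Lemma C.4, (R3) and (11). Thus the velocity of $(b,\hat N)$ is within $O_T(\delta)$ of the unprojected negative gradient.

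This velocity is also nearly tangent. For $1\le j<q$, (R3) and (11) give

$$\tfrac{d}{dt}(b\hat V_j)=\dot b\hat V_j+b\dot{\hat V}_j=O_T(\delta).$$

Hence $(b,\hat N)$ solves the flow of (4) with error $O_T(\delta)$. By Lemmas C.1 and C.4, this field is Lipschitz on a fixed neighborhood of the path, uniformly in $d$. Gronwall's inequality keeps the stage-$J$ flow within $O_T(\delta)$ of the path on $[0,T]$.

**Convergence.** At time $T$ we have $|\kappa_J|=O(e^{-\gamma T})+O_T(\delta)$. Up to $O_T(\delta)$, the matrix $\mathbf V$ is an isometry and (9) holds with $V_q$ in place of $Y$.

For $d$ large relative to $T$, property (5) therefore holds on a ball whose radius and constants are independent of $T$ and $d$. If $c>J$, take $v=(b,0)$. If $c<J$, use the triangular system of Lemma C.1, whose coefficients $H_i(b)b^+$ have bounded norm. Choose $T$ large and then $d$ large. The trapping bound makes the remaining length small enough to give all the claims. □

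### C.4 All Rows

We now fix $d$. Constants may depend on it, but not on $k$.

**The stage forms.** The form $Q_j$ splits between visible and covered columns, and its visible part does not depend on $k$. On covered columns, (1) at $R^*$ reads $r_{aw}=P_ar_w+K_{aw}$. The covered part is thus a positive multiple of

$$\sum_{|w|=j-1}\min_r\Big(|r|^2+\frac{L-j+1}{d}\sum_a|P_ar+K_{aw}|^2\Big),$$

with norms weighted by $\Sigma_{\rm cov}$. This form is $\Omega_j\otimes I\otimes\Sigma_{\rm cov}$, where $\Omega_j$ acts on the $d^2$ rows. It is a positive multiple of $I-\frac{L-j+1}{L-j+2}\Pi_P$, with $\Pi_P$ the projection onto the range of the stacked $P_a$. One fixed rotation of the rows diagonalizes every $\Omega_j$ and preserves the law of the $\beta_i$. We make this rotation.

**A decoupled system.** Take the direct sum of $d^2$ copies of $(\mathbb R^h,N^0)$, and place row $i$ in copy $i$. Use the forms $\Omega_j\otimes I\otimes(\rho^2/\alpha)\tilde\Sigma$.

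Changing the sign of row $i$ together with copy $i$ is a symmetry of the stage flows. They therefore preserve block-diagonal states. Each block follows the one-row flow at a constant speed, so Lemma C.5 applies to it.

**Lemma C.6.** *With high probability, the true stages $3,\dots,J$ converge, each to a regular point, with $\mathbf V$ injective throughout. At the end, $V_q$ maps onto $U$ if $c>J$, and $B$ has full row rank if $c<J$.*

*Proof.* We compare the two systems through words in their initial matrices. Chizat et al. (2022) use a related representation for feedforward linear networks.

Let $\omega$ range over words in the $N_a^0$, their transposes, $\tilde\Sigma$, $\Pi$ and $\iota\iota^\top$, regarded as operators on $\mathbb R^h$. These have bounded norm and are independent of the $\beta_i$. In the true system, $\langle\beta_i\omega,\beta_l\rangle\to0$ for $i\ne l$, and every visible coordinate of $\beta_i\omega$ tends to zero. In the decoupled system these inner products vanish. For $i=l$ the two systems have the same inner products.

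By the subsequence criterion, it suffices to treat a deterministic sequence along which these limits and the preceding lemmas hold. Passing to a further subsequence, we may assume that all the inner products converge.

Call a pair of vector sequences, one from each system, *matched* if for every $\eta>0$ one fixed finite combination of the expressions $\beta_i\omega$ eventually approximates both within $\eta$. Define matched operators in the same way, using sums of outer products of these expressions and the Frobenius norm. Two states are matched if their rows and their increments $N_a-N_a^0$ are. The initial states are matched by Lemma C.2.

Matched objects have the same limiting inner products. Matching is preserved by linear combinations, products, multiplication by words, $o(1)$ errors, and limits that are uniform in $k$. We need two consequences.

*Velocities.* At matched states with $\sigma_{\min}(\mathbf V)\ge1/4$, the fields (4) are matched. Indeed, the kernels, their differentials and the adjoints of these are built from the operations above. The projection in (4) involves the inverse of $\partial\kappa_{<j}\partial\kappa_{<j}^\top$. Its spectrum lies in a fixed compact subset of $(0,\infty)$, so the inverse is a uniform limit of polynomials. Finally, the true form $Q_j$ differs from the expression used in the decoupled system only on visible columns, where matched vectors are $o(1)$.

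*Spectral bounds.* Let $A$ be $\mathbf V^\top\mathbf V$ or $V_qV_q^\top$, extended by the identity on unused coordinates. Suppose that $A\succeq\lambda I$ initially, and at a state of the decoupled system. Then $A\succeq(\lambda-o(1))I$ at any matched true state.

To see this, choose a $C^1$ function $\varphi$ that is positive below $\lambda$ and zero from $\lambda$ on. For symmetric matrices,

$$|\varphi(A)-\varphi(A^0)|\le\operatorname{Lip}(\varphi)\,|A-A^0|.$$

For a polynomial $\varphi$, the blocks of $\varphi(A)-\varphi(A^0)$ are matched. Approximation in $C^1$ and the displayed inequality extend this to our $\varphi$. Now $\varphi(A^0)=0$ in both systems, and $\varphi(A)=0$ in the decoupled one. Hence $|\varphi(A)|\to0$ in the true system, which gives the bound.

*Propagation.* Suppose the flows are matched at some time. By the spectral bound, both states have $\sigma_{\min}(\mathbf V)\ge1/2-o(1)$. Both fields are then bounded and Lipschitz on balls of a fixed radius, uniformly in $k$. Their Euler iterates are matched and converge uniformly, so the flows stay matched for a fixed additional time. Repeating this covers every finite time.

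At a large fixed time, $\kappa_j$ is small in both systems. Property (5) holds near the true state with constants independent of $k$ and of this time. For $j<J$, this follows from the bound on $\mathbf V$. For $j=J$ and $c>J$, it follows from the spectral bound for $V_qV_q^\top$, since $W\succeq\gamma I$. For $j=J$ and $c<J$, matching shows that $BB^\top$ tends to a diagonal matrix bounded below, and Lemma C.1 applies.

The trapping bound now gives convergence, with tails that are uniformly small. The endpoints are therefore matched, and the argument continues with the next stage. The final claims transfer from Lemma C.5 in the same way. □

### C.5 Proofs of Theorem 5.1 and Proposition 5.2

*Proof of Theorem 5.1.* Work on the event of Lemma C.6. Lemmas A.1 and B.1, followed by repeated use of Lemma A.2, carry training through stages $2,\dots,J$.

If $c>J$ and $L\ge J$, then for all small $\varepsilon$ training converges to a zero-loss point at which $V_q$ maps onto $U$. There $X=0$ and $B=0$, so $OR_a=P_aO$.

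If $c<J=L$, training converges to a zero-loss point at which $B$ has full row rank and $\mathbf V$ is injective. By Lemma C.1, the nearby zero set is a manifold. We show that non-generalizing points are dense in it.

Since $\mathbf V$ is injective, we can change $N_a$ on one visible column of $V_{q-1}$ while fixing it on all other columns of $\mathbf V$. This moves one visible column $z$ of $V_q$ freely within $\ker B$, and it preserves zero loss. The space $\ker B$ has dimension $m-d^2$, whereas $V_1,\dots,V_{q-1}$ have $O(m/d)$ columns. So an arbitrarily small move takes $z$ outside the range of $\mathbf V$.

A second small change of $D_a$, vanishing on that range, makes $BD_az\ne0$. The loss is still zero, and $K_{L+1}$ now has a nonzero visible column. Thus the limit is ordinary. By Lemma A.3, for each $\varepsilon$ there is probability zero of reaching such a limit and generalizing.

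In both cases, Fatou's lemma as $\varepsilon\to0$ gives the stated probability. □

*Proof of Proposition 5.2.* The loss bound is Lemma A.1. By Lemma A.2, $\psi$ is the norm of $B$ along the stage-$J$ flow, up to our rescaling of $\varepsilon$.

This flow starts with $B\ne0$. For $J=2$ this holds almost surely by Lemma A.1. For $J\ge3$ each row starts with norm $1+O(\delta)$. Points with $B=0$ are equilibria, so none is reached in finite time, and $\psi>0$. Near the endpoint, $V_{J-1}$ maps onto $U$, so $|B|\lesssim|\kappa_J|$. The trapping bound gives exponential decay. □
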